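# Testing identity of collections of quantum states: the cost in quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Salvia and Giovannetti showed that $\Theta(M_0)$ uniformly labelled samples, where $M_0=\sqrt N d/\epsilon^2$, are necessary and sufficient to test whether $N$ states of dimension $d$ coincide. Their measurement acts on all the samples at once. We study how far this storage can be reduced. The tester keeps $S$ qubits between arrivals, has unlimited classical memory, and sees the labels $W$ steps in advance. For $N\ge d^4/\epsilon^4$ the sample complexity is
$$M_0+\min\{M_0\sqrt d,\;M_0^2/L\},\qquad L=k+\min\{W,\sqrt{Nk}\},\quad k=S/\log d,$$
up to a factor $O(\log d)$, and up to a constant away from the crossover of the minimum. For $W=0$ and every $N$, the formula holds up to logarithms of $d/\epsilon$ when $S\le N$ or $S\ge d/\epsilon^4$. For $W=0$, every $N$ and large $d$, the memory required to test with $O(M_0)$ samples is $\min\{M_0,Nd^2\}$ qubits, again up to such logarithms.

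## 1 Introduction

Two copies of a quantum state can be measured jointly only if the first is kept until the second arrives. When many sources emit in random order, the wait can be long, and the tester may not know which copies are worth keeping.

Fanizza, Salvia and Giovannetti [FSG] determined the sample complexity of testing identity of a collection of states in this sampling model, with no limit on storage. We show that their test cannot be improved in memory when $N\ge d^4/\epsilon^4$ and $d$ is large. Every tester that uses a comparable number of samples, and learns each label only on arrival, needs a constant fraction of the qubits occupied by all its samples. We also quantify the cost of having less memory, and the saving from learning the labels early.

### 1.1 Results

Throughout, $N,d\ge2$ and $0<\epsilon\le1/100$. The $t$-th sample consists of an independent uniform label $i_t\in[N]$ and a copy of the unknown state $\rho_{i_t}$. One of the following is promised:

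- **Case A:** $\rho_1=\dots=\rho_N$.
- **Case B:** $\frac1N\sum_iD_{\rm Tr}(\rho_i,\tau)>\epsilon$ for every state $\tau$.

At step $t$, an *$(S,W)$-tester* applies an arbitrary instrument to the new copy and its memory, retaining $S$ qubits and a classical outcome. The instrument may depend on all earlier outcomes and on $i_1,\dots,i_{t+W}$. Workspace within a step is free, and the memory may stay coherent throughout the run.

Let $M^*(S,W)$ be the least number of samples with which such a tester succeeds with probability at least $2/3$ in both cases. Put
$$M_0=\frac{\sqrt N d}{\epsilon^2},\qquad L(k)=k+\min\{W,\sqrt{Nk}\}.$$
The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\log$ has base two.

**Theorem 1.1.** *For all parameters,*
$$M^*(S,W)\lesssim M_0+\min\Big\{M_0\sqrt d,\ \frac{M_0^2}{L(S/\log d)}\Big\}.$$

**Theorem 1.2.** *If $N\ge d^4/\epsilon^4$, then for all $S,W$ and every $K\ge2$,*
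$$M^*(S,W)\gtrsim M_0+\min\Big\{M_0\sqrt{d/K},\ \frac{M_0^2}{L(S/\log K)}\Big\}.$$

With $K=2$ the bounds differ by at most $O(\log d)$, and they match when $L(S)\lesssim M_0/\sqrt d$. For any fixed $0<\gamma\le1/2$, they also match when $L(S/\log d)\ge d^{\gamma}M_0/\sqrt d$, by taking $K=\max\{2,d^{2\gamma}\}$. For $N\ge d^4/\epsilon^4$ and large $d$, this gives:

| | Labels seen on arrival ($W=0$) | Labels known beforehand ($W=\infty$) |
|---|---|---|
| Memory that saves at most a constant factor over $S=0$ | $S\le\sqrt{Nd}/\epsilon^2$ | $S\le d/\epsilon^4$ |
| Memory necessary and sufficient for $O(M_0)$ samples | $\Theta(\sqrt N\,d\log d/\epsilon^2)$ | $\Theta(d^2\log d/\epsilon^4)$ |

The next two results have no restriction on $N$.

**Theorem 1.3.** *For all parameters,*
$$M^*(S,0)\gtrsim M_0+\frac1{\log(d/\epsilon)}\min\Big\{M_0\sqrt{\frac d{1+S/N}},\ \frac{M_0^2}S\Big\}.$$
*This matches Theorem 1.1 up to $O(\log^2(d/\epsilon))$ if $S\le N$ or $S\ge d/\epsilon^4$. In particular, it does so for every $S$ if $N\ge d/\epsilon^4$.*

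**Theorem 1.4.** *For each $A\ge1$ there are $c_A,d_A>0$ such that, for $d\ge d_A$, an $(S,0)$-tester with at most $AM_0$ samples needs*
$$S\ge c_A\min\{M_0,\ Nd^2/\log(d/\epsilon)\}.$$
*Conversely, $O(M_0)$ samples suffice with $W=0$ and $S=O(\min\{M_0\log d,\ Nd^2\log(d/\epsilon)\})$.*

The lower bounds are the main contribution. We purify each sample and bound the evidence supplied by a new copy in terms of the tester's correlation with the earlier purifying systems of the same label. We then show that all labels share one budget of $S$ qubits for these correlations, despite the unlimited classical record.

### 1.2 Motivation of the setting

The two physical settings of [FSG] suggest different values of $W$. If the label is the outcome of a measurement that prepares the state, it cannot be known early, so $W=0$. If independent sources emit on a schedule that the tester can read but cannot change, $W$ is large. The settings have the same unrestricted sample complexity, but the table separates their memory requirements by a factor that grows as $\sqrt N$.

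### 1.3 Related work

#### 1.3.1 Classical distribution testing

Levi, Ron and Rubinfeld [LRR] introduced the testing of collections, and Diakonikolas and Kane [DK] found the optimal rates. Memory–sample trade-offs for distribution testing appear in [DGKR]. As in that work, we bound the information gained from one additional sample. Here, however, only the quantum part of the memory is charged.

#### 1.3.2 Quantum state testing

Certifying one state takes $\Theta(d/\epsilon^2)$ copies [OW, BOW], and $\Theta(d^{3/2}/\epsilon^2)$ with single-copy measurements [BCL, CHLL]. The closest work on intermediate resources is by Wadhwa and Chen [WC]. They reach the unrestricted rate, up to logarithms, by measuring $d^2$ copies at a time. They prove this necessary for nonadaptive measurements at high precision. Their bounds concern one state, with no quantum memory kept between batches.

Bounded quantum memory has been studied for Pauli observables and purity [CCHL, CGY], stabilizer states [AS], and property estimation [TS]. Those bounds chiefly address memories smaller than one copy of the state. Ours allow persistent memories holding many copies, and the dependence on $N$ and $W$ has no counterpart for a single state.

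We borrow the form of the hard instance and the swap estimator from [FSG], and the random-basis measurement from [BCL]. Batching an estimator is folklore [WC]. Lemma 4.2 combines the random access code argument of Nayak [Nay] with the chain rule for measured systems used by Brandão and Harrow [BH].

## 2 Preliminaries

### 2.1 Distance measures

Let $\bar\rho=\frac1N\sum_i\rho_i$ and $\theta=\frac1N\sum_i\|\rho_i-\bar\rho\|_2^2$. Then $\theta=0$ in Case A, while Cauchy–Schwarz gives $\theta>4\epsilon^2/d$ in Case B.

Entropies are in nats. For mutually independent systems $A_j$, mutual information is superadditive: $\sum_jI(A_j:B)\le I(A_1\cdots A_n:B)$.

For $\tau\ge0$ and Hermitian $X$ on its support, the Bogoliubov–Kubo–Mori norm is
$$\|X\|_\tau^2=\int_0^\infty{\rm Tr}\big[X(\tau+x)^{-1}X(\tau+x)^{-1}\big]\,dx .$$
This expression is jointly convex in $(X,\tau)$ and contracts under channels [Pet, LR]. If $\tau\le c\tau'$, then $\|X\|^2_{\tau'}\le c\|X\|^2_\tau$. For $\tilde D(\alpha\|\beta)=D(\alpha\|\beta)-{\rm Tr}\,\alpha+{\rm Tr}\,\beta$, Taylor's formula gives (see [GR, Sec. 2.3])
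$$\tilde D(\alpha\|\beta)=\int_0^1(1-x)\|\alpha-\beta\|^2_{\beta+x(\alpha-\beta)}\,dx\le\|\alpha-\beta\|_\beta^2. \tag{1}$$

Let $\{E_a\}$ be an orthonormal basis of Hermitian $d\times d$ matrices, and let $\Phi$ be the maximally entangled projector. Then $\sum_aE_a\otimes E_a={\rm SWAP}$ and $\sum_aE_a\otimes E_a^T=d\Phi$. The *uniform POVM* has density $d\phi$ with respect to a Haar-random rank-one projector $\phi$, and $\mathbb E_\phi\,\phi\otimes\phi=(I+{\rm SWAP})/(d(d+1))$.

### 2.2 Schur–Weyl duality

On $n$ qudits, let $\Lambda$ be the observable giving the first-row length of the Young diagram in weak Schur sampling. We use three standard facts.

**(F1)** With an extra qudit $0$, the operator $\sum_{s=1}^n\Phi_{0s}$ commutes with $\Lambda$ and is at most $1+\Lambda/d$. Its nonzero eigenvalues are $1+c/d$, with $c$ the content of a removable box [SSMH].

**(F2)** For disjoint sets of qudits, $\Lambda_{U\cup V}\le\Lambda_U+\Lambda_V$, by the Littlewood–Richardson rule.

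**(F3)** On $\sigma^{\otimes n}$, $\Lambda$ has the law of the length of the longest weakly increasing subsequence of a word drawn from the spectrum of $\sigma$ (see [OW]). If $\sigma\le2I/d$, a union bound gives
$$P(\Lambda\ge j)\le\binom nj\binom{d+j-1}j\Big(\frac2d\Big)^j\le\Big[2e^2n\Big(\frac1{j^2}+\frac1{dj}\Big)\Big]^j.$$
For $n\le8d^2$ this is at most $e^{-j}$ once $j$ exceeds a constant times $\sqrt n$. In particular, $\langle\Lambda\rangle\lesssim\sqrt n$.

## 3 Upper bound on the sample complexity

*Proof of Theorem 1.1.* Let $h$ be a symmetric two-sample observable, and let $h_1$ be its partial expectation over one sample. The average of $h$ over all pairs among $n$ samples has variance
$$O\big(\langle h_1^2\rangle/n+\langle h^2\rangle/n^2\big). \tag{2}$$
We give three testers.

*No quantum memory.* Measure every copy in the same Haar-random basis, and let $q_i$ be the outcome law for label $i$. The kernel $h=(N\mathbf 1_{i=i'}-1)\mathbf 1_{a=a'}$ has mean $\theta'=\frac1N\sum_i\|q_i-\bar q\|_2^2$. With $B=\sum_i\|q_i\|_2^2$, we have
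$$\langle h_1^2\rangle\le\theta'\sqrt B,\qquad\langle h^2\rangle\le2B,\qquad \mathbb EB\le2N/d,\qquad\mathbb E\theta'=\theta/(d+1).$$
For traceless Hermitian $X$, the Haar moment formula gives $\mathbb E({\rm Tr}\,\phi X)^4\le9\,(\mathbb E({\rm Tr}\,\phi X)^2)^2$. By the Minkowski and Paley–Zygmund inequalities, $\theta'\ge\mathbb E\theta'/2$ with probability at least $1/36$. Markov's inequality for $B$, together with (2), shows that a constant number of runs of length $O(\sqrt{N/d}\;d^2/\epsilon^2)=O(M_0\sqrt d)$ suffices.

If $S<\lceil\log d\rceil$, this already proves the theorem. Otherwise the memory holds an integer number $k\asymp S/\log d$ of copies.

*Batches.* We may assume $k\le M_0$. The observable $h=(N\mathbf 1_{i=i'}-1)\,{\rm SWAP}$, which underlies the estimator of [FSG], has mean $\theta$ and $\langle h^2\rangle=N-1$. On label $i$ we have $h_1=\rho_i-\bar\rho$, so $\langle h_1^2\rangle\le\theta$. Averaging over batches of $k+1$ samples gives variance $O(\theta/M+N/(Mk))$. Thus $M=O(M_0^2/k)$ suffices.

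*Lookahead.* The previous tester covers $k>N$ and $\min\{W,\sqrt{Nk}\}<2$. Otherwise reduce $k$ to at most $d^2/\epsilon^4$, which adds only $O(M_0)$ to the resulting bound. Cut the stream into windows of length $n=\lfloor\min\{W,\sqrt{Nk}\}\rfloor$. The labels of a window are known at its start.

Let $X$ count the labels that occur exactly twice in a window, and perform swap tests on the first $\min\{X,k\}$ such pairs. With $\mu=\binom n2/N\le k$, we have $\mu/e\le\mathbb EX\le\mu$ and $\mathbb EX^2\le\mu+\mu^2$. Hence
$$\mathbb E\min\{X,k\}\ge\frac{(\mathbb EX)^2}{\mathbb E[X+X^2/k]}\gtrsim\mu.$$
The total number of tests has variance at most $k$ times its mean. So $O(M_0^2/n)$ samples provide, with high constant probability, any prescribed constant times $d^2/\epsilon^4$ tests.

Given the equality pattern of each window, its tested labels are uniform without replacement. The tests therefore estimate $\frac1N\sum_i{\rm Tr}\rho_i^2$ to within $\epsilon^2/d$. Another $O(d^2/\epsilon^4)\le O(M_0^2/n)$ swap tests on consecutive samples estimate ${\rm Tr}\bar\rho^2$ equally well. The difference of these two quantities is $\theta$. ∎

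*Proof of the upper bound in Theorem 1.4.* Storing every sample takes $O(M_0\log d)$ qubits. Alternatively, use the known compression of identical copies [YCE]. Apply the Clebsch–Gordan transform [BCH] to each label as its copies arrive, record the Young diagram, and keep only the $U(d)$ register. For $n_i$ copies this register has dimension at most $(n_i+1)^{d^2}$, and $\rho_i^{\otimes n_i}$ can be rebuilt from it and the diagram at the last step. By concavity, the memory is $O(Nd^2\log(2+M_0/N))$. ∎

## 4 Lower bound on the sample complexity

We take $d$ even, passing to a subspace otherwise. In Case A all the states are $I/d$. For the alternative, put $\eta=50\epsilon\le1/2$ and
$$\rho_i=I/d+H_i,\qquad H_i=\eta\,\Theta_i/d,$$
where the $\Theta_i$ are independent Haar rotations of a traceless diagonal sign matrix.

Let $x$ be the average of ${\rm Tr}(\Theta_i\Theta_j)/d$ over $i\ne j$. The triangle inequality gives $\frac1N\sum_iD_{\rm Tr}(\rho_i,\tau)\ge\eta(1-x)/4$ for all $\tau$. Since $\mathbb Ex=0$ and $\mathbb Ex^2\le1/(d^2-1)\le1/3$, Cantelli's inequality gives $P(x\ge0.9)<0.3$. So Case B holds with probability above $0.7$, and the acceptance probabilities of a valid tester in the two experiments differ by at least $2/15$.

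### 4.1 Reference systems

Write $Q$ for the quantum memory and $C$ for the classical record. We may fix the tester's random seed, start $Q$ in a pure state, and refine $C$ so that every outcome has a single Kraus operator.

Fix the labels and the states. Purify sample $s$ canonically with a reference qudit $R_s$. The references are mutually independent, and $R_s$ has state $\sigma=\rho_{i_s}^T$, which lies between $I/(2d)$ and $3I/(2d)$.

For a joint state $\omega_{RZ}$ and an observable $O$ on $R$, define
$$\Delta(O)={\rm Tr}_R[O\,\omega_{RZ}],\qquad\|O\|_Z=\|\Delta(O)\|_{\omega_Z}.$$
Channels on $Z$ decrease this seminorm. Comparison with a purification of $R$ gives $\|O\|_Z^2\le\langle O^2\rangle$.

The map $O\mapsto\int_0^\infty(\omega_Z+x)^{-1}\Delta(O^T)(\omega_Z+x)^{-1}dx$ is completely positive, and unital on the support of $\omega_Z$. Its adjoint is a channel from $Z$ to a *replica* $R'$, and the resulting state $\Omega_{RR'}$ satisfies
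$${\rm Tr}[\Omega\,(O\otimes O'^T)]=\langle O,O'\rangle_Z .$$
If $Z$ contains $C$, the channel can retain $C$. Given $C$, the marginal of $R'$ is then the transpose of that of $R$.

For a set $g$ of samples with a common label, put
$$F_Z(g)=\sum_a\Big\|\sum_{s\in g}(E_a-{\rm Tr}\,\sigma E_a)_{R_s}\Big\|_Z^2=\sum_{s,u\in g}G_{su},$$
where
$$G_{su}=d\,{\rm Tr}\big[\Phi\,(\Omega_{R_sR'_u}-\sigma\otimes\sigma^T)\big]. \tag{3}$$
Independence of the references and $\sum_aE_a^2=dI$ give $F_Z(g)\le d|g|$. We write $F_t$ and $G_{su}(t)$ when $Z=QC$ after step $t$.

**Lemma 4.1.** *Let $g_u=\{s<u:i_s=i_u\}$. A valid tester with $M$ samples satisfies*
$$\sum_{u\le M}\mathbb E\,F_{u-1}(g_u)\gtrsim d^3/\epsilon^4=dM_0^2/N,$$
*where the expectation is over the labels and the random alternative.*

*Proof.* Condition on all the labels. Let $\omega$ be the state of $QC$ before step $u$. Let $\bar\omega$ be its average over the alternative and $\omega^0$ its value in Case A. The next copy is $\rho=I/d+H$, and
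$$D\big(\mathbb E[\rho\otimes\omega]\,\big\|\,\tfrac Id\otimes\omega^0\big)=D(\bar\omega\|\omega^0)+D\big(\mathbb E[\rho\otimes\omega]\,\big\|\,\tfrac Id\otimes\bar\omega\big).$$
By data processing and (1), step $u$ increases $D(\bar\omega\|\omega^0)$ by at most
$$d\sum_a\big\|\mathbb E[{\rm Tr}(E_aH)\,\omega]\big\|^2_{\bar\omega}. \tag{4}$$

Let $\partial_X$ denote differentiation in $\rho$ along $X$, and put $\mathcal A(X)=\mathrm i[X,H]$. Since $\sum_a[E_a,[E_a,H]]=2dH$, integration by parts on $U(d)$ gives
$$\mathbb E[H\otimes\omega]=\frac1{2d}\sum_a\mathbb E[\mathcal AE_a\otimes\partial_{\mathcal AE_a}\omega]=\sum_aE_a\otimes\mathbb E\,\partial_{\mathcal BE_a}\omega .$$
Here $\mathcal B=\mathcal A\mathcal A^*/(2d)$ has traceless range, and its norm on Hilbert–Schmidt space is at most $2\eta^2/d^3$.

The state $\omega$ is linear in each input copy, so
$$\partial_X\omega=\Delta\Big(\sum_{s\in g_u}(\rho^{-1/2}X\rho^{-1/2})^T_{R_s}\Big).$$
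For traceless $X$ these observables are centred, and the map $X\mapsto(\rho^{-1/2}X\rho^{-1/2})^T$ has norm at most $2d$. By joint convexity, (4) is at most $16\eta^4d^{-3}\,\mathbb EF_{u-1}(g_u)$.

Sum over $u$ and average over the labels. By Pinsker's inequality, the final relative entropy is at least a positive constant. ∎

Inserting $F\le d|g|$ recovers the bound $M\gtrsim M_0$ of [FSG], which is the first term in Theorems 1.2 and 1.3.

### 4.2 Many labels

**Lemma 4.2.** *For $K\ge2$ and $t\ge s$, put $x_s(t)=(G_{ss}(t)-3K)_+/d$. Then $x_s(t)\in[0,1]$ is nonincreasing in $t$, and $\sum_{s\le t}x_s(t)\le S/\log K$.*

*Proof.* The first two claims follow from $G_{ss}\le d$ and data processing.

Measure each $R_s$ with the uniform POVM, obtaining $Y_s$, and let $I_s=I(Y_s:Q|CY_{<s})$. By the chain rule, $\sum_sI_s\le S\ln2$.

Consider the test that builds the replica from $QC$ and projects $R'_s$ onto $Y_s^T$. On $R_sR'_s$ it is the operator $(I+d\Phi)/(d+1)\ge\Phi$, so by (3) it passes with probability at least $G_{ss}/d$.

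Now make $Y_s$ and $Q$ independent given $CY_{<s}$, keeping their conditional marginals. The test then amounts to measuring a separable state of $R_sR'_s$, so it passes with probability at most $2/(d+1)$. The relative entropy between the two experiments is $I_s$. Applying the Donsker–Varadhan inequality to $\ln K$ times the indicator of passing gives
$$I_s\ge(G_{ss}\ln K-2K)/d .$$
Hence $x_s(t)\le I_s/\ln K$. ∎

*Proof of Theorem 1.2.* Put $k=S/\log K$. We may assume $M\le M_0\sqrt d$, so that $M/N\le d^{-1/2}$. In Lemma 4.1, the steps with $|g_u|\ge3$ then contribute at most $Md\,(M/N)^3\le M^2/N$.

For the other steps, $F_{u-1}(g_u)\le2\sum_{s\in g_u}G_{ss}(u-1)$. Let $\mathcal P$ be the set of pairs $(s,u)$ with $s\in g_u$ and $|g_u|\le2$. We obtain
$$M_0^2\lesssim KM^2/d+N\,\mathbb EX,\qquad X=\sum_{(s,u)\in\mathcal P}x_s(u-1). \tag{5}$$
For any $y\ge0$, pairs with $u-s\le y$ contribute at most $My/N$ to $\mathbb EX$. We bound the remaining pairs in two ways.

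First, a pair uses memory throughout its waiting time. Each $s$ begins at most two pairs, so Lemma 4.2 gives
$$\sum_{\mathcal P}(u-s)\,x_s(u-1)\le\sum_{\mathcal P}\sum_{t=s}^{u-1}x_s(t)\le2Mk .$$
Taking $y=\sqrt{Nk}$ yields $N\,\mathbb EX\le3M\sqrt{Nk}$.

Second, a copy must be stored before a distant partner is announced. If $u-s>W$, then $x_s(u-1)\le x_s(u-W-1)$. The latter quantity depends only on the states and on $i_1,\dots,i_{u-1}$. Averaging over $i_u$ and using Lemma 4.2, such pairs contribute at most $k/N$ for each $u$. Taking $y=W$ yields $N\,\mathbb EX\le M(W+k)$.

Thus $N\,\mathbb EX\le3M\,L(k)$, and (5) gives the theorem. ∎

### 4.3 Any number of labels

When a label occurs many times, the off-diagonal terms $G_{su}$ matter, because one qubit can accumulate a signal from many copies. Let $W=0$, and put
$$\mathcal F(t)=\sum_iF_t(\{s\le t:i_s=i\}),\qquad r=S/N,\qquad\ell=\ln(e+M/N).$$
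The next label is now independent of the past, so Lemma 4.1 implies
$$M\max_{t<M}\mathbb E\mathcal F(t)\gtrsim dM_0^2. \tag{6}$$

**Proposition 4.1.** *For all $t\le M$ and all integers $1\le b\le d$,*
$$\mathbb E\mathcal F(t)\lesssim\big(M(1+r\ell)+dS\big)\log d, \tag{7}$$
$$\mathbb E\mathcal F(t)\lesssim Md/b+bdS+b^2Mr/d+M\sqrt{r\ell}. \tag{8}$$

The proof is in Appendix A.

*Proof of Theorem 1.3.* We may assume $M\le M_0\sqrt d$, so $\ell\lesssim\log(d/\epsilon)$. Combine (6) and (7). For the comparison with Theorem 1.1, the first term of the minimum is of order $M_0\sqrt d$ when $S\le N$. When $S\ge\max\{N,d/\epsilon^4\}$, it is at least a constant times the second term. ∎

*Proof of the lower bound in Theorem 1.4.* For $M\le AM_0$, (6) and (8) give
$$1\lesssim A^2\Big(\frac1b+\frac{b^2r}{d^2}+\frac{\sqrt{r\ell}}d\Big)+\frac{AbS}{M_0}.$$
Choose $b$ to be a sufficiently large constant times $A^2$, which is allowed when $d\ge d_A$. The term $A^2/b$ is absorbed, so one of the other three is bounded below. Since $\ell\lesssim\log(Ad/\epsilon)$, each possibility gives the claim. ∎

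## 5 Conclusions and remarks

For $N\ge d^4/\epsilon^4$, $W=0$ and large $d$, the test of [FSG] uses the least quantum memory, up to a constant, among all sample-optimal testers. The growth of that memory with $N$ comes entirely from the unpredictability of the labels, since it disappears when they are announced.

Three questions remain open here. Theorems 1.1 and 1.2 leave a factor $\log d$ near the crossover. For $W=0$, our bounds need not match when $N<S<d/\epsilon^4$. Finally, we have not determined the value of lookahead when $N<d^4/\epsilon^4$.

## Appendix A. Proof of Proposition 4.1

Fix the time $t$ and the states. The lemmas below hold for each label sequence. Call $s<u$ a *matching pair* if $i_s=i_u$.

### A.1 Correlations across time

We use two states $\Omega$:

1. The replica state for $Z=QC$.
2. The state $\mathbb E_z\,\omega_{R|z}\otimes\omega_{R|z}$ for the classical variable $Z=CY_T$. Here $Y_T$ results from the uniform POVM on a fixed set $T$ of references, and $R$ consists of the other references.

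**Lemma A.1.** *In both states, $I_{su}=I(R_s:R'_u)$ satisfies $\sum_{s<u}(u-s)I_{su}\le2SM$.*

*Proof.* Fix $v$, and let $V$ be the classical record up to step $v$. In the second state, include in $V$ the $Y_s$ with $s\in T$ and $s\le v$.

Given $V$, the system $R_{\le v}$ is purified by the memory at time $v$, so its entropy is at most $S$. Also, $R'_{>v}$ is independent of $V$, because $R_{>v}$ is. Hence $I(R_{\le v}:R'_{>v})\le2S$. Superadditivity on each side gives $\sum_{s\le v<u}I_{su}\le2S$. Sum over $v$. ∎

Over matching pairs with $u-s>N$, the sum of $1/(u-s)$ has expectation at most $M\ell/N$. By Cauchy–Schwarz, the sum over these pairs satisfies
$$\mathbb E\sum\sqrt{I_{su}}\lesssim M\sqrt{r\ell}. \tag{9}$$

In the second state, $G_{su}={\rm Tr}[{\rm SWAP}(\Omega_{R_sR'_u}-\sigma\otimes\sigma)]$. Thus $|G_{su}|\le\sqrt{2I_{su}}$ by Pinsker's inequality, and also $|G_{su}|\le1$. The expected number of matching pairs with $u-s\le N$ is at most $M$. So for any disjoint single-label sets $U_g$ outside $T$,
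$$\mathbb E\sum_gF_{CY_T}(U_g)\lesssim M(1+\sqrt{r\ell}). \tag{10}$$

In the first state, apply data processing to the test $\Phi$ in (3). Its probability on $\sigma\otimes\sigma^T$ is at most $2/d^2$, and the binary relative entropy satisfies $D(p\|q)\ge(p-q)^2/(2\max\{p,q\})$. Therefore
$$|G_{su}|\le2\sqrt{I_{su}}+2dI_{su}. \tag{11}$$

Cut time into windows of length $wN$, for an integer $w\ge1$. A *group* is the nonempty set of samples with a given label in a given window. Separating odd and even windows costs a factor of two in $\mathcal F$, and samples in distinct windows of equal parity are more than $wN$ apart.

Fix an even $m\ge\max\{8w,d\}$. By $F(g)\le d|g|$ and the binomial tail bound, groups larger than $m$ contribute at most $Md\,(ew/m)^m\le M$ in expectation. Lemma A.1, (9) and (11) now give
$$\mathbb E\mathcal F(t)\lesssim\mathbb E\sum_gF_{QC}(g)+M+M\sqrt{r\ell}+Mrd/w. \tag{12}$$
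From now on $g$ ranges over the groups of size at most $m$, of which there are at most $M$. Pad each to size $m$ with independent dummy references in its state $\sigma$. This leaves $F$ unchanged.

### A.2 Removing the quantum memory

Let $\Gamma$ be a channel on one qudit. For a subset $U$ of a padded group, apply $\Gamma$ to a uniformly random member of $U$ and forget its index. Let $J(U;Z)$ be the mutual information between the output and $Z$.

**Lemma A.2.** *Order each padded group independently at random. Let $T$ contain the first $k\le m/2$ members of every group, and let $U_g$ be the last half of $g$. Then*
$$\sum_gJ(g;QC)\le\frac{2S}k+\mathbb E\sum_gJ\big(U_g;C\,\Gamma(R_T)\big).$$

*Proof.* Let $P_{g,j}$ be the output of $\Gamma$ on the $j$-th member of $g$, with the orderings forgotten. Put $P=(P_{g,j})_{g,\,j\le k}$. These systems are mutually independent, so
$$k\sum_gJ(g;QC)\le I(P:QC)\le2S+I(P:C).$$
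Expand $I(P:C)$ by the chain rule. By exchangeability within $g$ and data processing, the term for $P_{g,j}$ is at most $I(P_{g,m}:CP)$. Revealing the sets $U_g$ and the orderings of the first halves can only increase this quantity, and turns it into $\mathbb EJ(U_g;C\,\Gamma(R_T))$. ∎

The next lemma is a truncated form of the reverse of (1) in [GR].

**Lemma A.3.** *If $O\ge0$ and $0<O_0\le K$ have the same mean, then*
$$\|O-O_0\|_Z^2\le8K\,D(\Delta(O)\|\Delta(O_0))+4\langle O^2\mathbf 1_{O>K}\rangle .$$

*Proof.* Split $O=O_1+O_2$ with $O_1=\min\{O,K\}$. Put $\alpha=\Delta(O)$, $\alpha_j=\Delta(O_j)$, $\beta=\Delta(O_0)$ and $\xi=(\alpha_1+\beta)/2$.

Write $D(\alpha\|\beta)=D(\alpha\|\xi)+{\rm Tr}\,\alpha(\ln\xi-\ln\beta)$. We use $\tilde D(\alpha\|\xi)\ge0$, the operator inequality $\ln\xi\ge\ln\beta-\ln2$, and then convexity:
$$D(\alpha\|\beta)\ge\tilde D(\alpha_1\|\beta)-\tilde D(\alpha_1\|\xi)-{\rm Tr}\,\alpha_2\ge\tfrac12\tilde D(\alpha_1\|\beta)-\langle O_2\rangle .$$
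Since $\alpha_1,\beta\le K\omega_Z$, formula (1) gives $\tilde D(\alpha_1\|\beta)\ge\|O_1-O_0\|_Z^2/(2K)$. Hence
$$\|O-O_0\|_Z^2\le8K\,D(\alpha\|\beta)+8K\langle O_2\rangle+2\langle O_2^2\rangle,$$
which implies the claim. ∎

### A.3 Proof of (7)

Take $w=d$, $m=8d$ and $k=4d$, and let $\Gamma$ be the uniform POVM. The observable $O_\phi=\sum_{s\in g}\phi_{R_s}$ is binomial, with mean $\nu_\phi\in[4,12]$. Moreover,
$$F_{QC}(g)=d(d+1)\,\mathbb E_\phi\|O_\phi-\nu_\phi\|^2_{QC},\qquad J(g;QC)=\tfrac18\,\mathbb E_\phi D(\Delta(O_\phi)\|\nu_\phi\omega_{QC}).$$
For a suitable $K=O(\log d)$, the tail term in Lemma A.3 is at most $d^{-2}$. Thus
$$F_{QC}(g)\lesssim d^2\log d\;J(g;QC)+1 .$$

For $Z=CY_T$, a random member of $U_g$ has conditional state $\sigma+\delta_z$, where $\mathbb E\|\delta_z\|_2^2=F_Z(U_g)/|U_g|^2$. Bounding relative entropy by $\chi^2$ and using $\sigma\ge I/(2d)$ gives
$$J(U_g;Z)\le2\,\mathbb E\|\delta_z\|_2^2\lesssim F_Z(U_g)/d^2 .$$
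Lemma A.2 and (10) yield $\mathbb E\sum_gF_{QC}(g)\lesssim(dS+M+M\sqrt{r\ell})\log d$. Substituting in (12) proves (7). ∎

### A.4 Proof of (8)

Take $w=\lceil d^2/b^2\rceil$, $m=8d^2$ and $k=\lfloor4d^2/b\rfloor$, and let $\Gamma$ be the identity.

Adjoin a maximally entangled pair $R_0B$, with $B$ on the side of $QC$. Put $O=\sum_{s\in g}\Phi_{0s}$ and $O_0=8d\,\sigma^T_{R_0}\le12$. By the teleportation identity, with $R_s$ renamed $B$,
$$\Delta(O)=d^{-2}\sum_{s\in g}\omega_{R_sQC},\qquad\Delta(O_0)=8\,\sigma\otimes\omega_{QC}.$$
Their relative entropy is $8J(g;QC)$, and $\|O-O_0\|^2_{BQC}=F_{QC}(g)/d^3$. By (F1) and (F3), a constant $K$ makes the tail term in Lemma A.3 of order $m^2e^{-d}$. Hence
$$F_{QC}(g)\lesssim d^3J(g;QC)+1 .$$
In the other direction, (1) gives $J(U_g;Z)\le2dF_Z(U_g)/|U_g|^2\lesssim F_Z(U_g)/d^3$ for any $Z$. Lemma A.2 therefore yields
$$\sum_gF_{QC}(g)\lesssim bdS+M+\mathbb E\sum_gF_{CR_T}(U_g). \tag{13}$$

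We bound the last term by monogamy. Consecutive slices of length $k$ in the first halves give $b$ disjoint sets $T_1=T,T_2,\dots,T_b$. They are identically distributed given the sets $U_g$.

Fix $g$, and let $U$ consist of the $n$ members of $U_g$ that are not dummies. Because $C$ can be copied, we can build replicas $R_U^{(1)},\dots,R_U^{(b)}$ simultaneously, the $j$-th from $CR_{T_j}$. Each has marginal $(\sigma^T)^{\otimes n}$. By (3) and (F1)–(F3),
$$\sum_{j=1}^bF_{CR_{T_j}}(U)\le d\sum_{s\in U}\Big\langle\sum_{j=1}^b\sum_{u\in U}\Phi_{R_sR_u^{(j)}}\Big\rangle\lesssim n\,(d+b\sqrt n).$$
So the term for $g$ in the last sum of (13) is $O(n_gd/b+n_g^{3/2})$, where $n_g$ is the size of $g$ before padding.

Finally, $\sum_gn_g\le M$, and averaging over the labels gives $\mathbb E\sum_gn_g^{3/2}\le M\sqrt{1+w}\lesssim Md/b$. Substituting in (13) and then in (12) proves (8). ∎
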